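# Hidden Landslides in Election Manipulation on Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plurality elections in which a manipulator seeds positive and negative messages that spread over a directed network by independent cascades. Castiglioni, Ferraioli, Landriani and Gatti showed that the increase in the margin of victory is inapproximable when messages cannot lift a last-ranked candidate to the top. The gain hidden in their hard instances is a single vote. We determine how large a hidden gain can be. Fix the number of candidates and any ranking revision function in their class that ignores the candidates' names. Suppose that a voter can be led to support each of her first $r$ candidates and no other, where $r$ is less than the number of candidates. With $n$ voters, it is NP-hard to gain even one vote in expectation when a gain of $(1-1/r-\varepsilon)n$ is available. When a gain of $(1-1/r+\varepsilon)n$ is available, a randomized greedy algorithm obtains a constant fraction of the optimum.

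## 1 Introduction

A campaign on social media can help a candidate without winning her a single vote. It is enough to divide the supporters of her strongest rival among several other candidates. If computational hardness is to protect elections from such campaigns, it must persist when many votes are at stake.

Wilder and Vorobeychik [2018] introduced election control in the independent cascade model of Kempe et al. [2003]. They gave constant-factor approximations for the increase in the margin of victory when one message, about the target candidate, is spread. Corò et al. [2019] obtained similar guarantees for scoring rules in a threshold model. The closest work to ours is that of Castiglioni et al. [2019], who allow positive and negative messages on all candidates. They give a greedy approximation when some set of messages turns a voter's last choice into her first, and rule out every approximation ratio otherwise. Castiglioni et al. [2021] prove an analogous dichotomy for cardinal preferences.

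The reductions behind these two dichotomies separate a gain of one vote from a gain of zero. Replacing voters by cliques scales the gain, but leaves it a vanishing fraction of the electorate. Castiglioni et al. [2019] note that their hard instances might be knife-edge, and respond with examples on which greedy algorithms fail. This leaves open whether some other algorithm succeeds whenever a large gain is possible.

For example, suppose that a large group of voters has the ranking $c_1\succ c_2\succ c_3\succ c_0$, where $c_0$ is the manipulator's candidate, and that messages can only promote one of the first three. If everybody hears the same messages, the group votes as a bloc and $c_0$ gains nothing. If the manipulator can address three equal audiences separately, the strongest rival keeps only a third of the group. She therefore needs messages that spread widely without leaking between audiences. We show that this task can hide essentially the whole gain, and that no larger gain can be hidden.

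**Our Contribution.** Fix the number $m$ of candidates and a ranking revision function in the class of Castiglioni et al. [2019]. We assume that the function is neutral, that is, it ignores the candidates' names, as their three named rules do. Its *depth* $r$ is the lowest position from which a candidate can reach the top. Their inapproximable regime is $r<m$. Throughout this regime we prove a sharp threshold at a gain of $(1-1/r)n$.

- Below the threshold, it is NP-hard to tell whether some feasible campaign gains $(1-1/r-\varepsilon)n$ in expectation, or every campaign gains at most $n^{-\omega(1)}$. This holds even if the budget may be exceeded by a factor $n^{1/4-\varepsilon}$ (Theorem 1).
- Above the threshold, a randomized greedy algorithm gains a $1/(4m+2)$ fraction of the excess of the optimum over $(1-1/r)n$, up to an arbitrarily small sampling error (Theorem 2). The linear dependence on the excess is optimal up to a constant factor (Proposition 1).

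For the rules of Castiglioni et al., the threshold is $n/2$ for the pessimistic rule with three candidates, and $2n/3$ for the score-based rule with at least four. We also treat bribed seeds and the probability of victory. Our hard instances use directed edges, some with small probabilities.

The reduction borrows several ideas. Its first layer is the usual encoding of Label Cover as a red-blue covering problem [Carr et al., 2000; Dinur and Safra, 2004]. Related covering problems were used for competing cascades by Tong et al. [2018], and Abebe et al. [2018] studied the hardness of avoiding unwanted audiences. We also use the polynomial cover-free families of Kautz and Singleton [1964] and a count of pivotal edges of the kind familiar from percolation. The new difficulty is that messages interact: a manipulator can use one message to cancel the leak of another.

## 2 The Model

The candidates are $C=\{c_0,\dots,c_{m-1}\}$, where $m\ge 3$ is fixed. The manipulator supports $c_0$, and the others are *rivals*. The $n$ voters form a directed graph $G=(V,E,p)$ with $p\colon E\to(0,1]$. An edge of probability one is *sure*. Each voter has a ranking of $C$ and votes for its first candidate. We write $V_c$ for the initial supporters of $c$.

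A *message* is one of the $2m$ pairs in $C\times\{+,-\}$. A *campaign* $(S,I)$ consists of a set $S$ of seeds and, for each $s\in S$, a nonempty set $I(s)$ of messages, at most one per candidate. Its cost is $\sum_{s\in S}|I(s)|$, and it is *feasible* if the cost is at most the budget $B$.

A live graph $H$, common to all messages, keeps each edge independently with its probability. A voter receives the messages of all seeds from which she is reachable in $H$, including her own, and then revises her ranking.

The margin of victory is the number of votes of $c_0$ minus the largest number of votes of a rival. The *gain* $\Delta(S,I,H)$ is the final margin minus the initial one. We write $\mathrm{OPT}$ for the largest expected gain of a feasible campaign.

**Ranking Revision Functions.** A set $R$ of received messages gives each candidate a sign in $\{-,\cdot,+\}$. The sign is $\cdot$ if $R$ contains neither or both of the messages about her. The revised ranking depends only on the initial ranking $\pi$ and on these signs, and we denote its first candidate by $f(\pi,R)$. If all signs are $\cdot$, nothing changes. A single message moves its candidate by one position. We assume the following.

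- **(A1)** If $f(\pi,R)=c$, the vote remains $c$ when the sign of another candidate is changed to $-$.
- **(A2)** If $f(\pi,R)=c$, the vote remains $c$ when $c$ is moved up in $\pi$.
- **(A3)** Renaming the candidates in $\pi$ and $R$ renames the vote accordingly.

The first two are the axioms of Castiglioni et al. [2019]. The third is neutrality. The function $f$ is fixed throughout.

## 3 General Results

**Definition 1.** The *depth* $r$ of $f$ is the largest $i$ such that $f(\pi,R)=\pi(i)$ for some $\pi$ and $R$. A voter's *shortlist* is the set of her first $r$ candidates. We put $\theta=1-1/r$.

Every voter always votes within her shortlist. A single message can promote the second candidate, so $r\ge2$ and $\theta\ge 1/2$. The axioms provide message sets whose effect is completely predictable.

**Lemma 1.** *For every $A\subseteq C$ there is a set $U_A$ of messages, at most one per candidate, with the following property. If $A$ meets the shortlist of $\pi$, then $f(\pi,U_A)$ is the highest-ranked member of $A$. Otherwise, $f(\pi,U_A)=\pi(1)$.*

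*Proof.* First, the chosen candidate $c$ is never ranked below a candidate $c'$ of the same sign. Otherwise, move $c$ immediately below $c'$, and then immediately above $c'$. By (A2), $c$ is chosen in both rankings. These rankings differ by exchanging the names of $c$ and $c'$, which preserves the signs. This contradicts (A3).

Take a message set under which the candidate in position $r$ is chosen, and let $s$ be her sign. Let $U_A$ give sign $s$ to the members of $A$ and sign $-$ to all others. By (A1) and (A3), $f(\pi,U_{\{c\}})=c$ whenever $c$ is in position $r$. By (A2), this holds whenever $c$ is in the shortlist.

Now let $w=f(\pi,U_A)$, and suppose that some $c\in A$ is in the shortlist. If $w\notin A$, then (A1) gives $f(\pi,U_{\{c\}})=w$, a contradiction. So $w\in A$, and by the first paragraph $w$ is its highest-ranked member. If instead $A$ misses the shortlist, then $w$ and $\pi(1)$ both have sign $-$, so $w=\pi(1)$. ∎

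### 3.1 Inapproximability Results

A Label Cover instance is a bipartite multigraph with edge set $F$ and an alphabet $\Sigma$. Each edge, called a *constraint*, lists the pairs of labels allowed at its endpoints. The *value* is the largest fraction of constraints satisfied by a labeling of the vertices. We use the following result [Dinur and Steurer, 2014, Corollary 1.4]: for every constant $c>0$, given an instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c}$.

**Theorem 1.** *Let $f$ satisfy (A1)–(A3) and have depth $r<m$. For all constants $\varepsilon\in(0,1/4)$ and $\kappa\ge1$, it is NP-hard to distinguish the following cases, on instances with $B\le n^{\varepsilon}$.*

- *(Yes) $\mathrm{OPT}\ge(\theta-\varepsilon)n$.*
- *(No) Every campaign of cost at most $n^{1/4}$ has expected gain at most $\exp(-\ln^\kappa n)$.*

The network has a *core* that broadcasts to everybody, and the manipulator loses margin if this broadcast moves the bloc of voters to another rival. Two mechanisms leak messages into the core. *Label nodes* leak any widely used message, unless its seeds encode a good labeling. *Guards* leak rarely, but often enough to make all smaller gains unprofitable.

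*Proof.* Fix a constant $\eta\le\varepsilon/(r+7)$ with $1/\eta$ a positive integer, and put
$$d=\frac{32m}{\eta^2},\qquad \delta=\frac1{4md}.$$
Take a Label Cover instance with no isolated vertices, whose value is either $1$ or at most $\xi=(\log N)^{-2\kappa-2}$. We may assume that $N$ is large. By repeating all constraints a constant number of times, we may also assume that $k=|F|$ is a multiple of $2r/\eta$. Let $q$ be a prime, specified below, and put
$$b=\eta kq^3,\qquad p_0=\frac{\eta}{k^dq^2}.$$

There are five kinds of voters.

- For each $e\in F$, a *block* of $q^3$ voters $(e,g)$, one for each polynomial $g$ of degree at most two over $\mathbb F_q$.
- A *choice node* $(e,\alpha,\alpha')$ for each constraint $e$ and each pair $(\alpha,\alpha')$ that it allows.
- A *label node* $(x,\alpha)$ for each vertex $x$ and each $\alpha\in\Sigma$.
- A *guard* $(t,z)$ for each tuple $t\in F^d$ and each point $z\in\mathbb F_q^2$.
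- A *core* of $(r-1)b$ voters.

The sure edges are as follows.

- For $e=(x,y)$, the choice node $(e,\alpha,\alpha')$ points to $(x,\alpha)$, to $(y,\alpha')$, and to every voter of block $e$.
- The voter $(e,g)$ points to the guard $(t,z)$ whenever $e$ occurs in $t$ and $z$ lies on the graph of $g$.
- Every core voter points to every other voter.

Let $W$ be the set of choice nodes, label nodes and guards. Each $u\in W$ has one further edge, its *leak*, to a fixed core voter. The leak has probability $p_u=p_0$ if $u$ is a choice node or a guard, and $p_u=\eta\deg(x)/(2k)\ge p_0$ if $u=(x,\alpha)$.

Every voter outside the core has the ranking $\pi=c_1\succ\dots\succ c_{m-1}\succ c_0$. For each $j=2,\dots,r$, exactly $b$ core voters have the ranking obtained from $\pi$ by moving $c_j$ to the top. Since $r<m$, candidate $c_0$ never receives a vote. The strongest rival is initially $c_1$, with $a=kq^3+|W|$ votes. The budget is $B=mk$.

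We have $|W|=k^dq^2+O(N^3)$. Taking $q$ within a factor two of a sufficiently large constant power of $N$, we obtain
$$|W|\le\frac1{p_0}\le\frac b{16m},\qquad n\le(1+r\eta)kq^3,\qquad B\le n^\varepsilon,\qquad n^{1/4}\le\frac q4. \tag{1}$$
The construction takes polynomial time.

**(Yes)** Take a labeling that satisfies every constraint, and split $F$ into $r$ equal parts. For each $e$ in part $j$, let the choice node of $e$ given by the labeling send $U_{\{c_j\}}$. This campaign is feasible.

Along sure edges it reaches $k$ choice nodes, one label node per vertex, the blocks, and the guards. The leaks of these nodes have total probability $kp_0+\eta+\eta\le3\eta$. If none is live, the blocks of part $j$ vote for $c_j$ and the core is unaffected. Each rival then has at most $kq^3/r+|W|+b$ votes, so the gain is at least $(\theta-\eta)kq^3$.

In every live graph the gain is at least $a-n\ge-kq^3$. Hence the expected gain is at least
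$$(\theta-7\eta)kq^3\ge(\theta-7\eta)(1-r\eta)n\ge(\theta-\varepsilon)n.$$

**(No)** Suppose that the value is at most $\xi$, and fix a campaign of cost at most $n^{1/4}$. By (1), it has at most $q/4$ seeds.

Let $R_0$ be the set of messages sent by seeds in the core. For $v$ outside the core, let $R_v$ be the set of messages that reach $v$ along sure edges from seeds outside the core, including $v$ herself. Let $\omega\subseteq W$ be the random set of nodes whose leak is live. The core can be entered only through a leak, so every core voter receives exactly
$$R(\omega)=R_0\cup\bigcup_{u\in\omega}R_u.$$
Every other voter $v$ receives exactly $R(\omega)\cup R_v$.

For a message set $R$, write $w(R)=f(\pi,R)$ and define the set of *dissenters*
$$D(R)=\{v\text{ outside the core}: w(R\cup R_v)\ne w(R)\}.$$
Candidate $w(R(\omega))$ receives $a-|D(R(\omega))|$ votes outside the core. If she is not $c_1$, she is one of $c_2,\dots,c_r$, and by (A2) she also keeps her $b$ supporters in the core. Therefore
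$$\Delta\le|D(R(\omega))|-b\cdot\mathbf 1[w(R(\omega))\ne c_1]. \tag{2}$$

Call a message *wide* if it is sent by choice nodes of more than $\delta k$ distinct constraints. Here and below, "sent" refers to seeding, not forwarding. Let $\mathcal E$ be the event that $R(\omega)$ contains every wide message.

*Step 1: wide messages leak.* Fix a wide message $\mu$, and let $F'$ be the set of constraints with a choice node that sends it. Put $\Lambda(x)=\{\alpha:\mu\in R_{(x,\alpha)}\}$ and, for $e=(x,y)$, put $s_e=|\Lambda(x)|+|\Lambda(y)|$. The leaks of the label nodes $(x,\alpha)$ with $\alpha\in\Lambda(x)$ have total probability
$$h=\frac{\eta}{2k}\sum_{e\in F}s_e.$$

Label each $x$ independently and uniformly from $\Lambda(x)$, or arbitrarily if this set is empty. A constraint $e=(x,y)\in F'$ is satisfied with probability at least $1/(|\Lambda(x)||\Lambda(y)|)\ge4/s_e^2$. By convexity,
$$\xi k\ge\sum_{e\in F'}\frac4{s_e^2}\ge\frac{4|F'|^3}{\big(\sum_{e\in F'}s_e\big)^2}\ge\frac{\delta^3\eta^2k}{h^2}.$$
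The message $\mu$ misses the core with probability at most $\exp(-h)$. A union bound over the messages gives
$$\Pr(\overline{\mathcal E})\le2m\exp\!\big(-\eta\sqrt{\delta^3/\xi}\big). \tag{3}$$

*Step 2: dissent carries a proportional risk.* Let $R$ contain all wide messages, and put $P(R)=\sum_{u\in D(R)\cap W}p_u$. We claim that
$$|D(R)|\le\frac b{4m}P(R)\qquad\text{and}\qquad|D(R)|\le\frac b2. \tag{4}$$

Let $Q_e$ be the set of messages sent by the choice nodes of $e$, and let $J=\{e:Q_e\not\subseteq R\}$. No message outside $R$ is wide, so $|J|\le2m\delta k=k/(2d)$.

For a voter $v$ of block $e$, the set $R_v$ consists of $Q_e$ and her own messages. For a guard $u=(t,z)$, the set $R_u$ consists of her own messages, the sets $Q_e$ for $e$ in $t$, and the messages sent by block voters that point to her. We count three kinds of dissenters.

(i) *Dissenters in $W$.* Let their number be $\nu$. Then $\nu\le P(R)/p_0$ and $\nu\le|W|$.

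(ii) *Block voters who are seeds.* Let $v=(e,g)$ be such a dissenter. Consider the $q$ guards $((e,\dots,e),z)$ with $z$ on the graph of $g$. Any other block voter points to at most two of them, because distinct polynomials of degree at most two agree in at most two points. There are at most $q/4$ seeds. So one of these guards, $u$, is not a seed and has $v$ as the only seeded block voter pointing to her. Then $R_u=R_v$, and hence $u\in D(R)$. Distinct voters $v$ give distinct guards $u$, so there are at most $\nu$ dissenters of this kind.

(iii) *Block voters who are not seeds.* They lie in the blocks of
$$J'=\{e:w(R\cup Q_e)\ne w(R)\}\subseteq J,$$
so there are at most $|J'|q^3$ of them.

Call a point $z$ *clean* if no guard $(t,z)$ is a seed and $z$ is not on the graph of $g$ for any seed $(e,g)$. Each seed spoils at most $q$ points, so at least $q^2/2$ points are clean. Suppose that $z$ is clean, one entry $e$ of $t$ lies in $J'$, and all other entries lie outside $J$. Then $R\cup R_{(t,z)}=R\cup Q_e$, so the guard $(t,z)$ is a dissenter. By Bernoulli's inequality, the number of such tuples is
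$$d\,|J'|\,(k-|J|)^{d-1}\ge\tfrac12\,d\,|J'|\,k^{d-1}.$$
Thus $P(R)\ge d\eta|J'|/(4k)$. By the choice of $b$ and $d$, this says that $|J'|q^3\le bP(R)/(8m)$.

Altogether, $|D(R)|\le2\nu+|J'|q^3$. By (1), $2\nu\le2P(R)/p_0\le bP(R)/(8m)$, which proves the first part of (4). The second follows from $2\nu+|J'|q^3\le2|W|+kq^3/(2d)\le b/2$.

*Step 3: the risk outweighs the gain.* Split $\mathcal E$ into $\mathcal E_1$, where $w(R(\omega))=c_1$, and $\mathcal E_2$, where $w(R(\omega))\ne c_1$.

Take $\omega\in\mathcal E_1$ and $u\in D(R(\omega))\cap W$. Then $R_u\not\subseteq R(\omega)$, so $u\notin\omega$. The set $\omega'=\omega\cup\{u\}$ lies in $\mathcal E_2$, and
$$\Pr(\omega')=\Pr(\omega)\,\frac{p_u}{1-p_u}\ge\Pr(\omega)\,p_u.$$
Moreover, for some message $\mu$, the node $u$ is the only member of $\omega'$ with $\mu\in R_u$. A given $\omega'$ therefore arises from at most $2m$ pairs $(\omega,u)$. It follows that
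$$\sum_{\omega\in\mathcal E_1}\Pr(\omega)\,P(R(\omega))\le2m\Pr(\mathcal E_2).$$

By (2) and the first part of (4), $\mathcal E_1$ contributes at most $(b/2)\Pr(\mathcal E_2)$ to the expected gain. By (2) and the second part of (4), $\mathcal E_2$ contributes at most $-(b/2)\Pr(\mathcal E_2)$. Using (3), we conclude that
$$\mathbb E[\Delta]\le n\Pr(\overline{\mathcal E})\le2mn\exp\!\big(-\eta\delta^{3/2}(\log N)^{\kappa+1}\big).$$
Since $\ln n=O(\log N)$, this is at most $\exp(-\ln^\kappa n)$ for large $N$. ∎

**Remark 1.** On these instances the expected gain of a campaign can be computed exactly in polynomial time. Indeed, $R(\omega)$ takes at most $4^m$ values, and its distribution is obtained by processing the leaks one at a time. So, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds a campaign with expected gain at least one on all instances with $\mathrm{OPT}\ge(\theta-\varepsilon)n$, even if it may spend $n^{1/4-\varepsilon}B$.

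**Remark 2.** Our bound in the No case is superpolynomially small, whereas in Castiglioni et al. [2019] it is exactly zero. Their statement therefore also excludes approximation ratios smaller than those excluded here, on instances with a small optimum.

### 3.2 Approximation Results

We now show that the constant $\theta$ in Theorem 1 cannot be increased. We use the standard guarantee for a monotone submodular function that vanishes on the empty set: $j$ greedy steps achieve at least a $1-e^{-j/B}$ fraction of its maximum over sets of size at most $B$ [Nemhauser et al., 1978].

**Theorem 2.** *Let $f$ satisfy (A1)–(A3) and have depth $r<m$. For every $\zeta\in(0,1)$, a randomized algorithm running in time polynomial in the input size and $1/\zeta$ returns a feasible campaign whose expected gain, with probability at least $1-\zeta$, is at least*
$$\frac{\mathrm{OPT}-\theta n}{4m+2}-\zeta.$$

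*Proof.* There are at most $3^{mn}$ campaigns, and $|\Delta|\le2n$. By Hoeffding's inequality, polynomially many sampled live graphs estimate all expected gains within $\zeta/2$, with probability at least $1-\zeta$. It therefore suffices to prove the bound, without the term $\zeta$, when $H$ is uniform over a given list. If $B<m$, we try all of the polynomially many feasible campaigns. So assume that $B\ge m$.

Let $T_c$ be the set of voters whose shortlist contains $c$. Number the rivals so that $c_1$ has the most votes, say $a$, and $|T_{c_2}|\ge\dots\ge|T_{c_{m-1}}|$. Put
$$\lambda=a-|T_{c_r}|,\qquad \gamma=\max\{0,\min\{\lambda,\ a-\theta n\}\}.$$
For a seed set $S$, let $X$ be the set of voters reachable from $S$ in $H$, and define
$$Y_0=|X\cap(T_{c_0}\setminus V_{c_0})|,\qquad Y_1=\min\{\gamma,\ |X\cap V_{c_1}|\}.$$
For each $H$ these are a coverage function and a truncated coverage function of $S$. Their expectations are therefore monotone and submodular.

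We first show that every campaign satisfies, in every live graph,
$$\Delta\le\theta n+Y_0+Y_1. \tag{5}$$
Let $M$ be the largest final vote count of a rival. Then $\Delta\le Y_0+a-M$ and $a-M\le|X\cap V_{c_1}|$. It remains to prove that $a-M-\theta n\le\gamma$.

We have $|T_{c_1}|\ge a$, and $|T_{c_i}|\ge a-\lambda$ for $2\le i\le r$. Hence at least $n-r(n-a)-(r-1)\lambda$ voters have shortlist exactly $\{c_1,\dots,c_r\}$. They all vote for one of these $r$ rivals, so
$$M\ge\frac nr-(n-a)-\theta\lambda.$$
Together with $M\ge0$, this gives $a-M-\theta n\le\min\{\theta\lambda,\ a-\theta n\}\le\gamma$, proving (5).

Next we show that either of $Y_0$ and $Y_1$ can be secured from any seed set.

If all seeds send $U_{\{c_0\}}$, then by Lemma 1 candidate $c_0$ wins $Y_0$ new votes and no rival wins any. The gain is at least $Y_0$.

Suppose that $\gamma>0$, and let all seeds send $U_A$ with $A=C\setminus\{c_1,\dots,c_{r-1}\}$. Every shortlist meets $A$, so every reached voter chooses her favorite member of $A$. This has four consequences.

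- Candidate $c_0$ loses no vote.
- Candidate $c_1$ ends with $a-|X\cap V_{c_1}|$ votes.
- Each of $c_2,\dots,c_{r-1}$ wins no new vote, and so has at most $n-a$. This is at most $a-\gamma$, because $0<\gamma\le a-n/2$.
- Each $c_i$ with $i\ge r$ has at most $|T_{c_i}|\le a-\lambda\le a-\gamma$ votes.

The gain is therefore at least $Y_1$. If $\gamma=0$, the empty campaign already gains $Y_1=0$.

For each $i\in\{0,1\}$, the algorithm greedily picks up to $\lfloor B/m\rfloor$ seeds for $\mathbb E[Y_i]$ and forms the corresponding campaign. It returns the better of the two. Since $\lfloor B/m\rfloor\ge B/(2m)$, each greedy run achieves a fraction at least $1-e^{-1/(2m)}\ge1/(2m+1)$ of the best value attainable with $B$ seeds. An optimal campaign has at most $B$ seeds, and by (5) these seeds satisfy $\mathbb E[Y_0]+\mathbb E[Y_1]\ge\mathrm{OPT}-\theta n$. The bound follows. ∎

If $\mathrm{OPT}\ge(\theta+\varepsilon)n$, then $\mathrm{OPT}-\theta n\ge\frac{\varepsilon}{\theta+\varepsilon}\mathrm{OPT}$, so Theorem 2 gives a constant-factor approximation. The next result shows that the guarantee must shrink linearly as the optimum approaches the threshold.

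**Proposition 1.** *Let $f$ be as in Theorem 1. For all constants $\beta\in(0,1)$ and $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish $\mathrm{OPT}\ge(\theta+(2-\theta)\beta-\varepsilon)n$ from $\mathrm{OPT}\le2\beta n+1$.*

*Proof.* Take an instance from Theorem 1 with error $\varepsilon/2$ and $n_0$ voters. Add a separate clique, with sure edges, of $x=\lfloor\beta n_0/(1-\beta)\rfloor$ voters who rank $c_1$ first and $c_0$ second. Increase the budget by one. For $n=n_0+x$ we have $\beta n-1\le x\le\beta n$.

One message $(c_0,+)$ in the clique adds exactly $2x$ to the gain, and no messages there can add more. The Yes case thus has $\mathrm{OPT}\ge(\theta-\varepsilon/2)n_0+2x$, and the No case has $\mathrm{OPT}\le2x+1$. For large $n$ these give the stated bounds. ∎

### 3.3 Special Cases

Order the signs as $-<\cdot<+$. The *pessimistic* rule for three candidates chooses the second-ranked candidate if her sign is higher than that of the first, and chooses the first otherwise. The *score-based* rule gives the positions scores $m,m-1,\dots,1$, and adds or subtracts $1+\varepsilon'$ according to the sign, where $0<\varepsilon'<1/2$. Both satisfy (A1)–(A3). The first has depth two. The second has depth three, since messages can overcome a score difference of two but not of three.

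**Proposition 2.** *Theorems 1 and 2 hold with $\theta=1/2$ for the pessimistic rule with three candidates, and with $\theta=2/3$ for the score-based rule with any fixed number $m\ge4$ of candidates.*

Every depth $2\le r\le m$ occurs. Let a voter choose her second candidate if the first two signs are $(\cdot,+)$. Otherwise, let her choose the best of her first $r$ candidates whose sign is not $-$, or her first candidate if there is none. This rule satisfies the axioms and has depth $r$.

The threshold thus rises as voters become more persuadable, up to $1-1/(m-1)$. At $r=m$ it drops to zero. In that case $\Delta\le2Y_0$, so the first greedy campaign alone gives a constant factor, in agreement with Castiglioni et al. [2019].

A single kind of message already suffices to hide a gain of almost $n/2$.

**Proposition 3.** *Theorem 1 holds with $1/2$ in place of $\theta$ when the only permitted message is $(c_2,+)$, and also when it is $(c_1,-)$.*

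*Proof.* In the Yes case, send the permitted message from the choice nodes given by the labeling, for half of the constraints. Unless a leak occurs, the blocks split evenly between $c_1$ and $c_2$, and the same calculation applies. The No case already covers these campaigns. ∎

## 4 Extensions

We keep the assumptions of Theorem 1 and consider two variants discussed by Castiglioni et al. [2019].

### 4.1 Bribed Voters

A *bribed* seed forwards messages as before, but her vote depends only on the messages that she sends. Castiglioni et al. rule out every constant approximation ratio in this variant. The threshold turns out to be unchanged, and the gap below it is almost linear.

**Theorem 3.** *With bribed seeds, for every constant $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish $\mathrm{OPT}\ge(\theta-\varepsilon)n$ from $\mathrm{OPT}\le n^\varepsilon$. Theorem 2 continues to hold.*

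*Proof.* Apply Theorem 1 with error $\varepsilon/2$. Bribery alters at most $B\le n^{\varepsilon/2}$ votes and gives none to $c_0$. It therefore changes the gain of a feasible campaign by at most $B$, which proves the first claim.

Inequality (5) uses only that unreached voters keep their votes and that everybody votes within her shortlist. In each greedy campaign all seeds send the same messages, so bribery has no effect on it. ∎

### 4.2 Other Objective Functions

For the probability of victory with a single message, Wilder and Vorobeychik [2018] give a bicriteria guarantee. If a sufficiently large constant multiple of the required gain is attainable with high probability, their algorithm wins with constant probability. No such guarantee is possible here.

**Proposition 4.** *For all constants $\varepsilon\in(0,1/4)$ and $\kappa\ge1$, it is NP-hard to distinguish the following cases, on instances in which $c_0$ initially trails by at most $\varepsilon n$ votes.*

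- *Some feasible campaign makes $c_0$ win by at least $(\theta-\varepsilon)n/2$ votes with probability at least $1-\varepsilon$.*
- *Every feasible campaign makes $c_0$ win with probability at most $\exp(-\ln^\kappa n)$.*

*Proof.* Add $a-b$ isolated supporters of $c_0$ to the construction of Theorem 1. This at most doubles the electorate, and $c_0$ trails by $b$.

In the Yes case, with probability at least $1-3\eta$, the final margin is at least $(\theta-2\eta)kq^3\ge(\theta-\varepsilon)n/2$. In the No case, (4) shows that on $\mathcal E$ some rival has at least $a-b/2$ votes, while $c_0$ has at most $a-b$. The claim follows from (3). ∎

## 5 Conclusions and Future Work

For every fixed neutral revision function of depth $r<m$ in the class of Castiglioni et al., computational hardness can hide a gain of almost $(1-1/r)n$. This is the gain from evenly splitting a unanimous electorate among the candidates on its shortlist. Of any excess over this amount, a constant fraction can be found greedily.

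Theorem 2 applies to every network, whereas Theorem 1 relies on directed edges and on leaks of small probability. The exact thresholds for undirected networks, for networks with only sure edges, and for linear threshold diffusion are not determined here. We also leave open how large the optimum can be in the Yes case if the No case is required to have optimum exactly zero.
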